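# When the extreme points of the independent natural extension are dense

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the extreme points of an independent natural extension look like when only some of the variables are observed. For any two credal sets $L$ and $K$ on finite spaces, we combine $L$ with arbitrarily many copies of $K$, marginalise the extreme points back to $L$, and find the closure of the resulting set. Probabilities may be zero, and the credal sets need not be finitely generated. It follows that the extreme points of the independent natural extension of countably many copies of $K$ are dense if and only if $K$ is *irreducible*. This condition holds whenever $K$ has a strictly positive extreme point, and for a binary variable it excludes only the vacuous model. We end with binary variables whose probabilities are bounded away from zero and one. If their probability intervals are identical, the approximation by extreme points is exponentially fast. If the intervals vary and are not all singletons, the extreme points are dense exactly when the sum of the widths diverges.

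**Keywords.** Credal sets, epistemic independence, independent natural extension, extreme points, marginalisation, purification.

## 1 Introduction

Stochastic independence can be extended to credal sets in more than one way. The *strong product* is the convex hull of the products of the marginal mass functions. The *independent natural extension* is larger: it only requires the distribution of each variable, conditional on all the others, to lie in its own credal set. It is the joint model of a credal network under epistemic irrelevance that has no edges.

The two products were shown to differ by Walley [13, Section 9.3.4], and the general theory of the second is developed in Ref. [6]. De Bock and de Cooman [5] described it by linear constraints that remain valid when probabilities are zero, and used these to list its extreme points for two binary variables. Besides the products of extreme points there are up to four others, whose marginals need not be extreme. For other small models, the extreme points can be enumerated by computer [4].

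This suggests a question that we have not seen asked. Adding unconnected variables leaves the credal set of the original ones unchanged [5, Proposition 7], but it creates new extreme points. *Which mass functions on the original variables are marginals of these extreme points?* For the strong product, only the extreme ones are. For the independent natural extension, we give the answer up to closure, for all credal sets on finite spaces. When the models are imprecise and have positive lower probabilities, for example, the answer is the whole credal set.

The closest earlier work concerns *purification* in the foundations of physics, where one asks whether a state is the marginal of an extreme state [3]. Winczewski et al. [14] observe that a system with finitely many extreme states purifies only finitely many states. Campidell and Netzer [2] purify every interior point of an indecomposable homogeneous cone, in its maximal tensor product with the dual cone. Our conclusions are approximate rather than exact. In return, they need no homogeneity, and the auxiliary variables need not be tailored to the original ones. Maximal tensor products of polyhedral cones correspond to the special case that we call flat.

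Sections 2 and 3 introduce credal sets and their independent natural extension. Section 4 defines irreducibility, and Section 5 contains the main results. Section 6 gives sharper results for binary variables. The proofs are in the Appendix.

## 2 Credal sets and their cones

A *credal set* $K$ on a finite set $\mathscr X$ is a non-empty closed convex set of probability mass functions. For $v\in\mathbb R^{\mathscr X}$, we write $\mathrm m(v):=\sum_xv(x)$ for its *mass* and $\|v\|:=\sum_x|v(x)|$. The order $\le$ is pointwise. We associate three sets with $K$:

$$C(K):=\{\lambda p:\lambda\ge0,\ p\in K\},\qquad V(K):=\operatorname{span}K,\qquad D(K):=\{v\in V(K):v\ge0\}.$$

We call $K$ *flat* if $C(K)=D(K)$. This means that $K$ can be specified by precise expectations alone. Precise and vacuous models are flat. An imprecise model with a strictly positive extreme point is not. We call $K$ a *simplex* if its extreme points are linearly independent.

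Two examples will recur. The *interval* $[a,b]$ is the credal set on $\{0,1\}$ given by $a\le p(1)\le b$. The *square* $\square$ consists of the mass functions on $\{0,1\}\times\{-1,1\}$ whose first coordinate is uniform. We call the two coordinates the *setting* and the *sign*. With $o(i,s):=1/4$ and $d_j(i,s):=s\,\mathbb I_{\{j\}}(i)/4$, we have

$$\square=\{o+t_0d_0+t_1d_1:|t_0|,|t_1|\le1\}.$$

The square is flat and is not a simplex.

## 3 Independent natural extension

A *section* in direction $i$ of a function on $\mathscr X_1\times\dots\times\mathscr X_n$ is obtained by fixing all arguments except the $i$th. By Ref. [5, Theorem 6], the independent natural extension $K_1\otimes\dots\otimes K_n$ consists of the mass functions whose sections in direction $i$ lie in $C(K_i)$, for every $i$. The reader may take this as the definition.

Several properties follow directly. The operation $\otimes$ is associative and commutative. The extension contains all products of elements of the $K_i$, and its span is the tensor product of the spaces $V(K_i)$. Summing out variables maps it onto the extension of the remaining ones. An extension of faces is a face, and an extension of flat sets is flat.

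For intervals with $0<a_i<1$, let $\rho$ be the product mass function on $\{0,1\}^N$ with $\rho(y_i=1)=a_i$. For any credal set $L$, the cone of $L\otimes\bigotimes_i[a_i,b_i]$ consists of the arrays $\rho(y)\zeta(y)$ with $\zeta\colon\{0,1\}^N\to C(L)$ and

$$\zeta(y)\le\zeta(y')\le\Lambda_i\zeta(y),\qquad\Lambda_i:=\frac{b_i(1-a_i)}{a_i(1-b_i)},\tag{1}$$

whenever $y'$ arises from $y$ by raising $y_i$ from $0$ to $1$. If $b_i=1$, the upper bound is absent.

For a sequence of credal sets, $\bigotimes_{i\in\mathbb N}K_i$ is the set of probability measures on $\prod_i\mathscr X_i$ whose marginal on the first $n$ variables lies in $K_1\otimes\dots\otimes K_n$, for every $n$. It is convex, and it is compact in the topology of convergence of all finite marginals. We write $K^{\otimes\infty}$ if all $K_i$ equal $K$.

Every extreme point of the extension of finitely many $K_i$ is a marginal of an extreme point of $\bigotimes_{i\in\mathbb N}K_i$. Indeed, the measures with that marginal form a non-empty closed face, to which the Krein–Milman theorem applies.

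## 4 Irreducible credal sets

The marginal of an extreme point on a variable with a vacuous model is always degenerate. We now describe the general form of this obstruction.

A linear map $T\colon V(K)\to V(K')$ is *admissible* if it maps $C(K)$ into $C(K')$ and $D(K)$ into $D(K')$. A *splitting* of $K$ is a projection $T$ on $V(K)$ such that both $T$ and $I-T$ are admissible. We call $K$ *irreducible* if its only splittings are $0$ and $I$. The next result adapts the classical decomposition of a cone into indecomposable summands; see Ref. [8].

**Proposition 1.** *Let $K$ be a credal set.*

*(i) The non-zero splittings with minimal range, $T_1,\dots,T_r$, sum to $I$. The sets $K^{(j)}:=K\cap T_jV(K)$ are pairwise disjoint irreducible faces of $K$.*

*(ii) If $K$ is irreducible and $T$ and $I-T$ are admissible, then $T$ is a multiple of $I$.*

*Both statements remain true if the condition on $D$ is dropped from the definition of admissibility.*

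We call the faces $K^{(j)}$ the *components* of $K$. The faces obtained when the condition on $D$ is dropped are its *blocks*. For a flat credal set, components and blocks coincide and are flat.

Irreducibility is usually easy to check.

**Proposition 2.** *(i) A credal set with a strictly positive extreme point is irreducible.*

*(ii) A credal set $K$ with $V(K)=\mathbb R^{\mathscr X}$ is reducible if and only if there is an event $\emptyset\ne A\subsetneq\mathscr X$ such that $\mathbb I_Ap$ and $\mathbb I_{A^c}p$ lie in $C(K)$ for all $p\in K$.*

*(iii) The independent natural extension of finitely many irreducible credal sets is irreducible.*

The condition in (ii) says that $K$ is closed under conditioning on $A$ and on its complement. Thus $[0,1]$ is the only reducible interval. The credal set on three states given by $p(x)\le1/2$ is irreducible, although each of its extreme points has a zero.

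## 5 Marginals of extreme points

### 5.1 Finitely many variables

For credal sets $L$ and $K$, let $E_N(L,K)\subseteq L$ consist of the marginals on the first variable of the extreme points of $L\otimes K^{\otimes N}$. Products of extreme points are extreme, so these sets increase with $N$. Let $E(L,K)$ be the closure of their union.

**Theorem 3.** *Let $L$ and $K$ be credal sets on finite spaces.*

*(i) If $K$ is not flat, then $E(L,K)$ is the union of the components of $L$.*

*(ii) If $K$ is flat but not a simplex, then $E(L,K)$ is the union of the blocks of $L$.*

*(iii) If $K$ is a flat simplex, then $E(L,K)$ is the closure of the set of extreme points of $L$.*

In case (i), the answer does not depend on $K$, however small its imprecision. For example, consider a credal network whose irrelevant natural extension $L$ has strictly positive lower probabilities. Add $N$ unconnected binary nodes with local model $K=[0.499,0.501]$. By Ref. [5, Theorem 6], the new joint model is $L\otimes K^{\otimes N}$. As $N$ grows, the marginals of its extreme points become dense in $L$.

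The proof has two steps. Using convenient auxiliary variables, we first build a joint model in which every summand has a marginal that is nearly proportional to a given target. We then show that many copies of $K$ can imitate those auxiliary variables.

### 5.2 Infinitely many variables

Taking for $L$ the joint model of the first few variables of a sequence leads to the following result.

**Theorem 4.** *Let $K$ be a credal set on a finite space, with components $K^{(1)},\dots,K^{(r)}$. The closure of the set of extreme points of $K^{\otimes\infty}$ is*

$$\bigcup_{\omega\in\{1,\dots,r\}^{\mathbb N}}\ \bigotimes_{i\in\mathbb N}K^{(\omega_i)}.$$

*In particular, the extreme points of $K^{\otimes\infty}$ are dense if and only if $K$ is irreducible.*

Density of the extreme points is the property for which Poulsen's simplex [12] is known. Here it has a consequence for the role of convexity. The lower expectations of a strong product are generated by a closed set of product measures, so taking the convex hull is optional. Under epistemic independence, it need not be.

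**Corollary 5.** *Let $K$ be an irreducible credal set on a finite space. Then $K^{\otimes\infty}$ is the only closed set of probability measures, convex or not, that has the same lower expectation as $K^{\otimes\infty}$ for every function of finitely many variables.*

### 5.3 No-signalling models

Up to a factor $2^{-n}$, the set $\square^{\otimes n}$ is the no-signalling polytope of $n$ parties with two settings and two outcomes each. The square is irreducible: its four vertices are eigenvectors of any splitting, and any three of them form a basis. Proposition 2(iii) and Theorem 3(ii) therefore show that every such no-signalling box is a limit of marginals of extreme boxes with more parties, each still having two settings and two outcomes. In this setting, the obstruction to purification in Ref. [14] disappears once an arbitrarily small error is allowed.

## 6 Case study of binary variables

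Our proof of Theorem 3 uses compactness and gives no rate. For identical intervals, there is an explicit construction whose error does not depend on the number of observed variables.

**Proposition 6.** *Let $K=[a,b]$ with $0<a<b<1$, and let $\Lambda:=b(1-a)/(a(1-b))$. For all $n,N\ge1$ and $p\in K^{\otimes n}$, there is an extreme point of $K^{\otimes(n+N)}$ whose marginal $p'$ on the first $n$ variables satisfies*

$$\|p'-p\|\le2(\Lambda-1)\max\{a,1-a\}^N.$$

*For $n=1$, some $p\in K$ has distance at least $(b-a)\min\{a,1-b\}^N$ from all such marginals.*

If the intervals are allowed to shrink, we can say exactly how much imprecision is needed.

**Theorem 7.** *Let $c>0$, and let $[a_i,b_i]\subseteq[c,1-c]$, $i\in\mathbb N$, be intervals that are not all singletons. The extreme points of $\bigotimes_{i\in\mathbb N}[a_i,b_i]$ are dense if and only if $\sum_i(b_i-a_i)=\infty$.*

## 7 Summary and Conclusions

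The few additional extreme points that Ref. [5] finds for two binary variables are the start of a general phenomenon. For infinitely many copies of an irreducible credal set, every element of the independent natural extension is a limit of extreme points. For a reducible credal set, the only further restriction is that each variable must be assigned to a single component.

We have not obtained rates for general credal sets, or a version of Theorem 7 for non-binary variables. It would also be interesting to know for which infinite connected networks the irrelevant natural extension has dense extreme points.

## Appendix: Proofs

### A.1 Admissible maps and splittings

**Lemma 8.** *If $T$ is admissible from $K$ to $K'$, then $I\otimes T$ is admissible from $L\otimes K$ to $L\otimes K'$.*

*Proof.* The map acts as $T$ on each section in the second direction. It therefore preserves non-negativity, and it sends sections in $C(K)$ to sections in $C(K')$. For each state $y'$, the functional $v\mapsto(Tv)(y')$ is non-negative on $D(K)$. By Farkas's lemma, it agrees on $V(K)$ with a non-negative combination of evaluations. Hence each section of $(I\otimes T)P$ in the first direction is a non-negative combination of such sections of $P$. ∎

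A *channel* is an admissible map that preserves mass. By Lemma 8, tensor products of channels are channels. If $T$ is a channel, then $I\otimes T$ preserves the marginal on the first variable.

*Proof of Proposition 1.* Suppose that $T$ and $I-T$ are admissible. If $v$ generates an extreme ray of $C(K)$ or $D(K)$, the decomposition $v=Tv+(I-T)v$ shows that $v$ is an eigenvector. So $T$ is diagonalisable. Its spectral projections send each such $v$ to $v$ or $0$, and are therefore splittings. This proves (ii).

All splittings are diagonal in a fixed basis of extreme points of $K$. They are closed under complements, and also under products, because $I-TT'=(I-T)+T(I-T')$. So they form a finite Boolean algebra, whose atoms $T_j$ sum to $I$.

The set $K^{(j)}$ is the face of $K$ on which $\mathrm m((I-T_j)p)$ vanishes. These faces are disjoint, and their cones are $T_jC(K)$ and $T_jD(K)$. A splitting $S$ of $K^{(j)}$ gives the splitting $ST_j$ of $K$, so $S$ is trivial. The same arguments apply when $D$ is ignored. ∎

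*Proof of Proposition 2.* (i) Let $e$ be a strictly positive extreme point and $T$ a splitting. Replacing $T$ by $I-T$ if necessary, we have $Te=0$. Each $v\in D(K)$ satisfies $0\le v\le\lambda e$ for some $\lambda$, so $Tv=0$.

(ii) The extreme rays of $D(K)$ are the coordinate axes, so every splitting is multiplication by an indicator.

(iii) Let $T$ be a splitting of $K_1\otimes K_2$, and let $e_i$ be extreme in $K_i$. The cone $e_1\otimes C(K_2)$ is a face, so $T$ and $I-T$ preserve it. They then also preserve its span and the non-negative part of that span. Since $K_2$ is irreducible, $T$ is $0$ or $I$ on $e_1\otimes V(K_2)$. The same holds on $V(K_1)\otimes e_2$. Both spaces contain $e_1\otimes e_2$, so the value is the same for all $e_1$ and $e_2$. These spaces span $V(K_1\otimes K_2)$. ∎

### A.2 Defect and simulation

Fix a credal set $L$ on $\mathscr X$ and a point $p$ in its relative interior. Write $C:=C(L)$ and $V:=V(L)$, and let $C^\circ$ be the interior of $C$ in $V$. Let $\operatorname{marg}$ denote marginalisation to $\mathscr X$, and put $\Delta(v):=\|v-\mathrm m(v)p\|$. The *defect* of $P\in L\otimes M$ is

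$$\delta_M(P):=\max\{\Delta(\operatorname{marg}P'):P'\text{ and }P-P'\text{ lie in }C(L\otimes M)\}.$$

Let $M\subseteq M'$ be credal sets with the same span. A sequence $(K_i)$ of credal sets *simulates* $(M,M')$ if, for every $n$, the identity of $V(M)$ is a limit of compositions of two channels

$$M\to\bigotimes_{i\in J}K_i\to M',$$

where the finite sets $J\subseteq\{n+1,n+2,\dots\}$ may vary. A single credal set simulates a pair if the constant sequence does. By using disjoint index sets, we see that a product of simulated pairs is simulated. Sandwiching a cone between two standard ones is an idea that we take from Aubrun et al. [1].

**Lemma 9.** *Suppose that $(K_i)$ simulates $(M,M')$, and that $P\in L\otimes M$ has $\delta_{M'}(P)<\varepsilon$. Then, for some finite $J$, there is an extreme point $Q$ of $L\otimes\bigotimes_{i\in J}K_i$ with $\|\operatorname{marg}Q-p\|\le2|\mathscr X|\varepsilon$.*

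*Proof.* Take channels $S_k$ and $T_k$ as in the definition, with $T_kS_k\to I$, and let $P_k:=(I\otimes S_k)P$. Choose a decomposition $P_k=P_k'+P_k''$ that attains the defect of $P_k$. Applying $I\otimes T_k$ gives two elements of $C(L\otimes M')$ with unchanged marginals, whose sum tends to $P$. Every limit point of these pairs is a decomposition of $P$. So $P_k$ has defect less than $\varepsilon$ for large $k$.

Write such a $P_k$ as a convex combination $\sum_jc_jQ_j$ of extreme points, with marginals $q_j$. For a state $x$, taking the partial sum over all $j$ with $q_j(x)>p(x)$ gives $\sum_jc_j(q_j(x)-p(x))^+\le\varepsilon$. Summing over $x$ yields $\sum_jc_j\|q_j-p\|\le2|\mathscr X|\varepsilon$. ∎

### A.3 Joint models with small defect

Let $W\subseteq V$ be a closed pointed convex cone that spans $V$, and let $\preceq$ be its order. We call a map $\eta$ from a subset of $V$ to $V$ a *$W$-part* if

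$$0\preceq\eta(u')-\eta(u)\preceq u'-u\quad\text{whenever }u\preceq u'.$$

**Lemma 10.** *Let $\eta$ be a $W$-part on a non-empty open convex set $U\subseteq W$. Assume that either*

*(a) $U$ is invariant under positive scaling and $\eta$ is positively homogeneous, or*

*(b) $\dim V\ge2$ and $W$ is not a direct sum of two non-zero cones.*

*Then $\eta$ is affine. If $T$ is its linear part, then $T$ and $I-T$ preserve $W$.*

*Proof.* Use coordinates with respect to a basis $v_1,\dots,v_d$ of generators of extreme rays of $W$. Moving $u$ along an extreme ray changes $\eta(u)$ only along that ray. Hence $\eta_i$ is unchanged by moves along $v_j$ for $j\ne i$. Each slice of $U$ on which $u_i$ is constant is convex and relatively open, so it is connected by finitely many such moves. Thus $\eta_i(u)=\phi_i(u_i)$. Moving along $v_i$ shows that $\phi_i$ is continuous.

Suppose that some extreme ray is generated by $\sum_l\alpha_lv_l$ with $\alpha_i\alpha_j\ne0$ for some $j\ne i$. For $u\in U$ and small $t$,

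$$\alpha_j\big(\phi_i(u_i+t\alpha_i)-\phi_i(u_i)\big)=\alpha_i\big(\phi_j(u_j+t\alpha_j)-\phi_j(u_j)\big).$$

The right-hand side does not involve $u_i$. So small increments of $\phi_i$ are locally independent of their starting point, and $\phi_i$ is affine.

If there is no such ray, then $W$ is the direct sum of the ray through $v_i$ and a cone in the span of the other basis vectors. This is excluded in case (b). In case (a), it implies that $u_i>0$ on $U$, so $\phi_i$ is linear by homogeneity.

The last claim follows by comparing $u$ with $u+tw$ for $w\in W$ and small $t>0$. ∎

**Lemma 11.** *Let $L$ be irreducible and $\varepsilon>0$. There are finite products $M=\bigotimes_i[\theta_i,\theta_i']$ and $M'=\bigotimes_i[\theta_i,1]$, with $0<\theta_i<\theta_i'<1$, and some $P\in L\otimes M$ with $\delta_{M'}(P)<\varepsilon$.*

*Proof.* In this proof, a *part* is a $D(L)$-part $\eta$ on a subset of $C^\circ$ such that $\eta(u)$ and $u-\eta(u)$ lie in $C$.

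*Step 1.* We claim that there are finite sets $\emptyset\ne\Phi\subset(0,\infty)$ and $\Pi\subset C^\circ$, with $\Phi p\subseteq\Pi$, such that every part on $\Pi$ satisfies

$$\Delta\Big(\frac1{|\Phi|}\sum_{s\in\Phi}\frac{\eta(sp)}s\Big)<\varepsilon.\tag{2}$$

Suppose not. We use the standard device of averaging over Følner sets. Let $F\subset C^\circ$ be finite with $p\in F$, and let $\kappa>0$. Only finitely many $t>0$ satisfy $tF\cap F\ne\emptyset$. They generate a free abelian group, and a large box $\Phi$ in this group satisfies $|t\Phi\mathbin\triangle\Phi|\le\kappa|\Phi|$ for each of them.

Take a part $\eta$ on $\Phi F$ that violates (2), and define $\bar\eta(u):=|\Phi|^{-1}\sum_{s\in\Phi}\eta(su)/s$. This is a part on $F$ with $\Delta(\bar\eta(p))\ge\varepsilon$. It also satisfies

$$\|\bar\eta(tu)-t\bar\eta(u)\|\le\kappa t\|u\|\quad\text{whenever }u,tu\in F.$$

For each $u$, the possible values of a part form a compact set. Letting $F$ increase and $\kappa$ decrease, Tychonoff's theorem gives a positively homogeneous part $\eta^*$ on $C^\circ$ with $\Delta(\eta^*(p))\ge\varepsilon$. By Lemma 10(a), $\eta^*$ is a linear map $T$, and $T$ and $I-T$ are admissible. By Proposition 1(ii), $T$ is scalar, so $\Delta(Tp)=0$. This is a contradiction.

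*Step 2.* Introduce one binary variable for each $u\in\Pi$, and identify their joint states with subsets $B\subseteq\Pi$. Choose $0<s_-<s_+$ with $s_-p\le u\le s_+p$ for all $u\in\Pi$. Define

$$\xi(B):=\begin{cases}s_-p&\text{if }B=\emptyset,\\ \max B&\text{if }B\text{ is a non-empty chain for }\le,\\ s_+p&\text{otherwise.}\end{cases}$$

This map is increasing in $B$. Let $\mathscr Z$ be the compact set of maps $\zeta$ for which $\zeta$ and $\xi-\zeta$ are both increasing and $C$-valued. For $\zeta\in\mathscr Z$ and a non-empty chain $B$, we have $\zeta(B)=\zeta(\{\max B\})$, because $\xi$ agrees on these two sets. Applied to chains of two elements, this shows that $\eta(u):=\zeta(\{u\})$ is a part on $\Pi$.

Let $\rho$ be the distribution under which each $u$ belongs to $B$ independently, with probability $\theta_u$. Write $\Phi=\{s_1<\dots<s_k\}$ and $H_t:=\sum_{l\le t}1/s_l$. First take $\theta_{s_tp}:=1/(s_tH_t)$, and $\theta_u:=0$ for all other $u$. Then $B$ is almost surely a non-empty chain, and $\max B=s_tp$ with probability $1/(s_tH_k)$. Consequently,

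$$\frac{\operatorname{marg}(\rho\zeta)}{\mathrm m(\rho\xi)}=\frac1k\sum_{t=1}^k\frac{\eta(s_tp)}{s_t}.$$

By (2), the value of $\Delta$ at this vector is less than $\varepsilon$ for every $\zeta\in\mathscr Z$. By compactness, this remains true when all $\theta_u$ are moved slightly into $(0,1)$.

Now let $P:=\rho\xi/\mathrm m(\rho\xi)$. By (1), $P\in L\otimes M$ if we choose $\theta_u'$ such that $\Lambda_u=s_+/s_-$. Also by (1), the summands of $\rho\xi$ in $C(L\otimes M')$ are exactly the arrays $\rho\zeta$ with $\zeta\in\mathscr Z$. ∎

**Lemma 12.** *Let $L$ consist of a single block, and let $\varepsilon>0$. For some $N$, there is a $P\in L\otimes\square^{\otimes N}$ with defect less than $\varepsilon$.*

*Proof.* We may assume that $\dim V\ge2$. Let $\preceq$ be the order of $C$, and let $U:=C^\circ\cap(p-C^\circ)$.

Consider a $C$-part $\eta$ on $U\cup\{0,p\}$ with $\eta(0)=0$. By Lemma 10(b) and Proposition 1, it is affine on $U$ with scalar linear part. It is also continuous on the segment from $0$ to $p$, so $\Delta(\eta(p))=0$. By Tychonoff's theorem, there is therefore a finite $\Pi\subset U$ such that $\Delta(\eta(p))<\varepsilon$ for every $C$-part on $\Pi\cup\{0,p\}$ with $\eta(0)=0$.

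For a possibly empty chain $R=\{u_1\prec\dots\prec u_k\}\subseteq\Pi$, put $u_0:=0$ and $u_{k+1}:=p$. Define $\nu_R\colon\{-1,1\}^R\to C$ as follows. For $0\le j\le k$, the vector that is $-1$ exactly on $u_1,\dots,u_j$ receives $u_{j+1}-u_j$. All other vectors receive $0$. These maps are consistent under summing out coordinates. Their moments are $m_R:=\sum_\sigma\nu_R(\sigma)\prod_{u\in R}\sigma_u$.

We encode each $\sigma_u$ as a parity, in the manner of the Popescu–Rohrlich box [11]. Take one square for each incomparable pair $\{u,u'\}\subseteq\Pi$, and label its two settings $u$ and $u'$. Take one more square for each $u\in\Pi$, with one setting labelled $u$ and the other unlabelled. Let $N$ be the number of squares.

For a chain $S$, let $d^S$ be the tensor with factor $d_j$ in every square whose setting $j$ has its label in $S$, and factor $o$ in the other squares. Distinct chains give distinct members of a basis of $V(\square^{\otimes N})$. Define

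$$P:=\sum_{S\text{ a chain}}m_S\otimes d^S.$$

Given a joint state $y$ of the squares, call $u$ *active* if all settings labelled $u$ are selected. In that case, let $\sigma_u$ be the product of the signs in those squares. The active elements form a chain $R$, and Fourier inversion gives

$$P(\cdot,y)=4^{-N}\sum_{S\subseteq R}m_S\prod_{u\in S}\sigma_u=4^{-N}2^{|R|}\nu_R(\sigma)\in C.$$

Since $\square$ is flat and $\operatorname{marg}P=p$, we have $P\in L\otimes\square^{\otimes N}$.

For $Q\in C(L\otimes\square^{\otimes N})$ and a chain $R$, define $\nu_R^Q\colon\{-1,1\}^R\to C$ in three steps. In each square with a label in $R$, restrict to that setting and multiply by $2$. Sum out the other squares. Finally, sum over the signs that produce a given $(\sigma_u)_{u\in R}$.

The maps $\nu_R^Q$ are linear in $Q$. They are consistent under summing out coordinates, because $2\sum_sv(j,s)=\mathrm m(v)$ for $v\in V(\square)$. The moment of $\nu_R^Q$ for $S\subseteq R$ is the coefficient of $d^S$ in $Q$, so $\nu_R^P=\nu_R$.

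If $P'$ and $P-P'$ lie in the cone, it follows that $0\preceq\nu_R^{P'}\preceq\nu_R$. Put $\eta(0):=0$, $\eta(u):=\nu^{P'}_{\{u\}}(1)$ and $\eta(p):=\operatorname{marg}P'$. For $u\prec u'$ in $\Pi$, we have $\nu^{P'}_{\{u,u'\}}(1,-1)=0$. Hence

$$\eta(u')-\eta(u)=\nu^{P'}_{\{u,u'\}}(-1,1),$$

which lies between $0$ and $u'-u$. The comparisons with $0$ and $p$ follow in the same way from $\nu_{\{u\}}$ and $\nu_\emptyset$. So $\eta$ is a $C$-part, and $\Delta(\operatorname{marg}P')<\varepsilon$. ∎

### A.4 Simulating intervals

Fix $0<a<1$. Let $R_\varepsilon$ be the stochastic map on $\{0,1\}$ that, with probability $\varepsilon$, replaces its input by an independent Bernoulli($a$) value. The next lemma rests on the well-known noise stability of threshold functions [9].

**Lemma 13.** *Suppose that for every $\varepsilon\in(0,1)$ there is a $b>a$ such that, for infinitely many $i$, there are channels $[a,b]\to K_i\to[a,1]$ with composition $R_\varepsilon$. Then $(K_i)$ simulates $([\theta,\theta'],[\theta,1])$ for all $0<\theta<\theta'<1$.*

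*Proof.* Fix $\varepsilon$ and the corresponding $b$. Let $\rho$ be the Bernoulli($a$) product on $\{0,1\}^N$. Define

$$\tau(y):=\min\Big\{1,\max\Big\{0,N^{-1/4}\Big(\sum_iy_i-s_N\Big)\Big\}\Big\},$$

where $s_N$ is chosen such that $\tau$ has $\rho$-expectation $\theta$. By the central limit theorem, $\rho(0<\tau<1)\to0$, and $(s_N-aN)/\sqrt{Na(1-a)}$ tends to the standard normal $(1-\theta)$-quantile $z$.

Consider the two maps

$$v\mapsto\rho\cdot\Big(\frac{v(0)}{1-\theta}(1-\tau)+\frac{v(1)}\theta\tau\Big),\qquad Q\mapsto\Big(\sum_yQ(y)(1-\tau(y)),\ \sum_yQ(y)\tau(y)\Big).$$

Both preserve mass and non-negativity.

For $v\in[\theta,\theta']$, the factor multiplying $\rho$ is increasing in each $y_i$, by a ratio of at most $1+O(N^{-1/4})$, uniformly in $v$. By (1), the first map is a channel $[\theta,\theta']\to[a,b]^{\otimes N}$ for large $N$.

For $Q\in[a,1]^{\otimes N}$, the density $Q/\rho$ is increasing. Harris's inequality [7] states that increasing functions are non-negatively correlated under a product measure. So $\tau$ has $Q$-expectation at least $\theta$, and the second map is a channel $[a,1]^{\otimes N}\to[\theta,1]$.

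Between these maps, insert $N$ of the given pairs of channels, with indices as large as required. The composition is a stochastic $2\times2$ matrix with off-diagonal entries

$$\frac{\mathbb E[(1-\tau(Y))\tau(Y')]}{1-\theta}\quad\text{and}\quad\frac{\mathbb E[\tau(Y)(1-\tau(Y'))]}\theta.$$

Here $Y\sim\rho$, and $Y'$ is obtained by applying $R_\varepsilon$ to each coordinate of $Y$. By the bivariate central limit theorem, both numerators tend to $\Pr(Z\le z<Z')$, where $Z$ and $Z'$ are jointly normal and standard, with correlation $1-\varepsilon$. This probability tends to $0$ with $\varepsilon$. ∎

**Lemma 14.** *If $K$ is not flat, then $K\otimes K$ has a face $F$ whose constant sequence satisfies the hypothesis of Lemma 13 for some $a\in(0,1)$.*

*Proof. Step 1: $K\otimes K$ has a face that is a non-flat polytope.* If $K$ is a polytope, take $K\otimes\{e\}$ with $e$ extreme. Otherwise, $K$ has two extreme points with the same support.

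Call a face *good* if it is not a singleton and has an extreme point whose support contains the supports of all its elements. A good face is not flat, since a segment in it that ends at this extreme point can be prolonged within the probability simplex. Good faces exist: take all elements of $K$ that vanish outside the shared support.

Let $G$ be a good face of minimal dimension, with such an extreme point $e$ and support $S$. If $\dim G=1$, take $G\otimes\{e\}$. So assume that $\dim G\ge2$.

Let $G_0$ be the convex hull of the elements of $G$ whose support is not $S$. It is compact and does not contain $e$. Take a relative interior point of $G$ near $e$, and the largest Euclidean ball in the affine hull of $G$ that is centred there and contained in $G$. This ball touches the relative boundary at a point $q$, and $q\notin G_0$ if the centre is close enough to $e$. The smallest face containing $q$ is proper and has an extreme point with support $S$. By minimality, it is a singleton. So $q$ is extreme and has support $S$.

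Let $\gamma$ be a non-zero linear functional on $V(G)$ that vanishes at $q$ and is non-negative on the ball. Some extreme ray of $D(G)$ has a generator $v$ with $\gamma(v)>0$. For small $t>0$, the normalisation of $q+tv$ lies in the ball. Hence, for some $t_0>0$,

$$P_t:=q\otimes q+t\,v\otimes v\in C(G\otimes G)\quad\text{for }0\le t\le2t_0.$$

Put $Z:=\{y\in S:v(y)=0\}$. Since $v$ is extreme in $D(G)$, every element of $V(G)$ that vanishes on $Z$ is a multiple of $v$. In particular, $Z\ne\emptyset$.

Let $P'$ belong to the smallest face of $C(G\otimes G)$ that contains $P_{t_0}$. The rows and columns of $P_{t_0}$ indexed by $Z$ are multiples of the extreme point $q$, so those of $P'$ are too. Comparing entries in $Z\times Z$ shows that $P'-\lambda\,q\otimes q$ vanishes on all these rows and columns, for a single $\lambda$. Every row and column of this difference is therefore a multiple of $v$, and the difference is a multiple of $v\otimes v$. The corresponding face of $G\otimes G$ is thus a segment with endpoint $q\otimes q$. It is good, and hence not flat.

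*Step 2: the channels.* Among the non-flat faces of this polytope, choose $F$ of minimal dimension. Let $\hat F$ be the set of mass functions in $D(F)$. Some facet inequality of $F$ is violated on $\hat F$. Write it as $\beta\ge a$, where $\beta$ is linear on $V(F)$ and has range $[0,1]$ on $\hat F$. Then $0<a<1$. By minimality, the corresponding facet $F_0$ is flat, so

$$F_0=\{u\in\hat F:\beta(u)=a\}.$$

Choose $u_0,u_1\in\hat F$ with $\beta(u_j)=j$, and choose $q_0$ in the relative interior of $F_0$. Put $u_j':=(1-\varepsilon)u_j+\varepsilon q_0$. Since $(1-a)u_0+au_1\in F_0$, the point $(1-a)u_0'+au_1'$ lies in the relative interior of $F_0$. All other facet inequalities are strict there. Hence there is a $b>a$ such that $(1-t)u_0'+tu_1'\in F$ for all $t\in[a,b]$. The maps

$$v\mapsto v(0)u_0'+v(1)u_1'\quad\text{and}\quad u\mapsto(\mathrm m(u)-\beta(u),\ \beta(u))$$

are channels $[a,b]\to F\to[a,1]$, and their composition is $R_\varepsilon$. ∎

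### A.5 Simulating the square

**Lemma 15.** *A flat credal set $K$ that is not a simplex simulates $(\square,\square)$.*

*Proof.* Delete the states with upper probability zero, and fix a strictly positive $q\in K$. For a state $y$, let $\ell_y(v):=v(y)/q(y)$. Let $V_0:=\{v\in V(K):\mathrm m(v)=0\}$. Consider the polytope

$$\mathscr M:=\Big\{\mu\ge0:\sum_y\mu(y)\ell_y=\mathrm m\text{ on }V(K)\Big\}.$$

It contains $q$, and evaluation at $q$ shows that its elements are mass functions. For any mass function $\mu$, put $\mathcal I_\mu(v):=\sum_y\mu(y)\ell_y(v)^2$.

*Step 1: no $\mu\in\mathscr M$ maximises $\mathcal I_\mu(v)$ for all $v\in V_0$ at once.* Suppose that one does. It is then a maximiser for all $v\in V(K)$, because $\mathcal I_\mu(v+tq)=\mathcal I_\mu(v)+t^2$ for $\mu\in\mathscr M$ and $v\in V_0$. The simultaneous maximisers form a face, so we may take $\mu$ to be a vertex.

The functionals $\ell_y$ with $\mu(y)>0$ are then linearly independent. They span the dual of $V(K)$, since $\mathcal I_\mu\ge\mathcal I_q$ is positive definite. Let $(v_y)$ be the dual basis.

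Fix any state $z$, and put $\lambda_y:=\ell_z(v_y)$. For small $t>0$, the mass function $\mu+t(\mathbb I_{\{z\}}-\sum_y\lambda_y\mathbb I_{\{y\}})$ lies in $\mathscr M$. Optimality of $\mu$ at $v_y$ gives $\lambda_y^2-\lambda_y\le0$, so $\lambda_y\ge0$. Thus every $v_y$ lies in $D(K)=C(K)$. Every $v\in C(K)$ equals $\sum_y\ell_y(v)v_y$, with non-negative coefficients. So $K$ is a simplex, a contradiction.

Now choose a non-zero $b_0\in V_0$ at which the distinct quadratic forms $\mathcal I_\mu|_{V_0}$, for vertices $\mu$ of $\mathscr M$, take distinct values. All maximisers for $b_0$ have the same form on $V_0$. By Step 1, this form is not maximal at some $b_1\in V_0$. After scaling $b_0$ and $b_1$, compactness gives a $c>0$ such that

$$\max_{\mu\in\mathscr M}\mathcal I_\mu(b_j)=1\quad(j=0,1),\qquad\min_j\mathcal I_\mu(b_j)\le1-c\quad(\mu\in\mathscr M).\tag{3}$$

*Step 2: a channel $\square\to K^{\otimes N}$.* Let $\varepsilon>0$, and let $Z$ be standard normal. There is a real odd trigonometric polynomial $f(z)=\sum_kc_ke^{\mathrm i\omega_kz}$ with

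$$|f|\le1,\qquad\mathbb Ef(Z)^2\ge1-\varepsilon,\qquad\sum_k|c_k|e^{-c\omega_k^2/2}\le\varepsilon.$$

To obtain one, take a high-order Fejér mean of $\operatorname{sign}(\sin z)$, and replace $z$ by a large multiple of $z$. Put

$$f_t(z):=\sum_kc_ke^{-(1-t)\omega_k^2/2}e^{\mathrm i\omega_kz}.$$

For $t\le1$, this is a Gaussian average of $f$, so $|f_t|\le1$. For $t\le1-c$, we have $|f_t|\le\varepsilon$. Define

$$A_j:=\sum_kc_ke^{-\omega_k^2/2}\big(q+\mathrm i\omega_kb_j/\sqrt N\big)^{\otimes N}.$$

This is a real element of $V(K^{\otimes N})$, with mass $f_0(0)=0$.

For $y=(y_1,\dots,y_N)$, let $\hat y$ be its empirical distribution, and let $Z_j(y):=N^{-1/2}\sum_l\ell_{y_l}(b_j)$. Since $\log(1+\mathrm iu)=\mathrm iu+u^2/2+O(|u|^3)$, we have, uniformly in $y$ as $N\to\infty$,

$$A_j(y)/q^{\otimes N}(y)=f_{\mathcal I_{\hat y}(b_j)}(Z_j(y))+O(N^{-1/2}).\tag{4}$$

Take a basis $\mathscr B$ of $V_0$ such that $|\ell_z(v)|\le1$ for all states $z$ and all $v\in\mathscr B$. On the probability simplex, the function $h(\mu):=\sum_{v\in\mathscr B}(\sum_z\mu(z)\ell_z(v))^2$ vanishes exactly on $\mathscr M$. The function $\mu\mapsto\sum_j\sup|f_{\mathcal I_\mu(b_j)}|$ is continuous, and by (3) it is at most $1+\varepsilon$ on $\mathscr M$. So it is at most $1+2\varepsilon+Rh(\mu)$ everywhere, for some constant $R>0$. Put

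$$H(y):=\sum_{v\in\mathscr B}\Big(\frac1N+\frac1{N^2}\sum_{l\ne l'}\ell_{y_l}(v)\ell_{y_{l'}}(v)\Big),\qquad\Omega:=q^{\otimes N}\cdot(1+3\varepsilon+RH).$$

Then $H(y)\ge h(\hat y)$. The array $q^{\otimes N}H$ lies in $V(K^{\otimes N})$ and has mass $|\mathscr B|/N$, so $\mathrm m(\Omega)\to1+3\varepsilon$. By (4), $|A_0|+|A_1|\le\Omega$ for large $N$. Since $K^{\otimes N}$ is flat, the assignment

$$o\mapsto\Omega/\mathrm m(\Omega),\qquad d_j\mapsto A_j/\mathrm m(\Omega)$$

defines a channel.

*Step 3: a channel $K^{\otimes N}\to\square$.* Choose $\mu_j\in\mathscr M$ with $\mathcal I_{\mu_j}(b_j)=1$, and put

$$\psi_j(Q):=\sum_y\mu_j^{\otimes N}(y)\,f(Z_j(y))\,\frac{Q(y)}{q^{\otimes N}(y)}.$$

Without the factor $f(Z_j(y))$, this sum equals $\mathrm m(Q)$ for all $Q\in V(K^{\otimes N})$. So $|\psi_j|\le1$ on $K^{\otimes N}$, and $Q\mapsto\mathrm m(Q)o+\psi_0(Q)d_0+\psi_1(Q)d_1$ is a channel.

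Under $\mu_j^{\otimes N}$, the empirical distribution tends to $\mu_j$ in probability, and $Z_j$ tends to $Z$ in distribution. From (3), (4) and $\mathbb Ef(Z)=0$, we obtain

$$\psi_j(A_j)\to\mathbb Ef(Z)^2,\qquad\limsup_N|\psi_j(A_{1-j})|\le\varepsilon,\qquad\psi_j(\Omega)\to0.$$

For large $N$, the composition of the two channels is therefore within a fixed multiple of $\varepsilon$ of the identity. ∎

### A.6 The main results

*Proof of Theorem 3.* (i) Let $P$ be extreme in $L\otimes K^{\otimes N}$, and let $T_j$ be the minimal splittings of $L$. By Lemma 8, $P=\sum_j(T_j\otimes I)P$ is a decomposition within the cone. Hence $P$ lies in the range of one $T_j\otimes I$, and its marginal lies in a component.

Conversely, components are faces, so we may assume that $L$ is irreducible. Let $F$ be the face from Lemma 14. By Lemmas 13, 11 and 9, every relative interior point of $L$ is a limit of marginals of extreme points of sets $L\otimes F^{\otimes N}$. These sets are faces of $L\otimes K^{\otimes2N}$.

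(ii) If $T$ preserves $C(L)$ and $P\in L\otimes K^{\otimes N}$, then the sections of $(T\otimes I)P$ in the first direction lie in $C(L)$. Its other sections are then non-negative elements of $V(K)$, so they lie in $C(K)$ by flatness. The first argument in (i) therefore applies to blocks. For the converse, apply Lemmas 15, 12 and 9 to each block.

(iii) The coordinate projections for the basis of vertices of $K$ are splittings. By Lemma 8, every extreme point of $L\otimes K$ is therefore a product of two extreme points. Now use induction on $N$. ∎

*Proof of Theorem 4.* Let $P$ be extreme, and fix $i$. Apply a minimal splitting $T_j$ of $K$ to variable $i$ in all finite marginals of $P$ that include this variable. This gives a consistent family, and hence a measure $P^j$. By Lemma 8, $P^j$ is a non-negative multiple of an element of $K^{\otimes\infty}$. Since $P=\sum_jP^j$, the measure $P$ is proportional to some non-zero $P^{\omega_i}$. So all sections in direction $i$ of its finite marginals lie in $C(K^{(\omega_i)})$. Thus $P$ belongs to the stated union. That union is closed, because $\{1,\dots,r\}^{\mathbb N}$ is compact.

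Conversely, fix $\omega$ and $n$. The set $L:=\bigotimes_{i\le n}K^{(\omega_i)}$ is a face of $K^{\otimes n}$, and it is irreducible by Proposition 2(iii). If $K$ is flat, then $L$ is flat and is a single block. If $K$ is a flat simplex, then $L$ is a singleton. In each case, Theorem 3 gives $E(L,K)=L$.

The extreme points of $L\otimes K^{\otimes N}$ are extreme in $K^{\otimes(n+N)}$, and they extend to extreme points of $K^{\otimes\infty}$. Since $n$ is arbitrary, every element of the union is a limit of extreme points.

Finally, if $r\ge2$, the disjoint closed components do not cover the connected set $K$. The union is then a proper subset of $K^{\otimes\infty}$. ∎

*Proof of Corollary 5.* By separation, any such set has closed convex hull $K^{\otimes\infty}$. Milman's theorem [10, Proposition 1.5] states that if a compact convex set is the closed convex hull of a closed subset, then that subset contains all its extreme points. These are dense by Theorem 4. ∎

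### A.7 Binary variables

With $\rho$ as in (1), a non-zero element of the cone of finitely many intervals inside $(0,1)$ has the form $\rho e^g$. The condition on $g$ is that all its increments in direction $i$ lie in $[0,w_i]$, where $w_i:=\log\Lambda_i$. Call an increment *tight* if it equals $0$ or $w_i$. The corresponding section then lies on an extreme ray, so every non-zero summand of $\rho e^g$ in the cone has the same increment there.

*Proof of Proposition 6.* Write the elements of the cone as $\rho\Lambda^g$, with increments of $g$ in $[0,1]$. If $g$ is integer-valued up to a constant, all increments are tight, and the element is extreme. Otherwise, let $A$ be the set where $g-g(\mathbf 0)$ is an integer. No increment between $A$ and its complement is tight. We can then multiply by $1\pm t\mathbb I_A$ for small $t$, so the element is not extreme.

Let $p=\rho\Lambda^g$. We use the familiar device of rounding with a random offset. For $y\in\{0,1\}^N$, let $F(y)$ be the $\rho$-probability of the strings that are lexicographically at least $y$. Define $U(y)\in[0,1)$ by

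$$F(y)=\frac{\Lambda^{1-U(y)}-1}{\Lambda-1}.$$

Then $U$ is increasing in each coordinate, so $G(x,y):=\lfloor g(x)+U(y)\rfloor$ has all its increments in $\{0,1\}$. Hence $\rho\Lambda^G$ is a multiple of an extreme point.

Let $u$ be the fractional part of $g(x)$, and put $t:=(\Lambda^u-1)/(\Lambda-1)$ and $\alpha:=\max\{a,1-a\}$. Then

$$\sum_y\rho(y)\Lambda^{G(x,y)}=\Lambda^{\lfloor g(x)\rfloor}\big(1+(\Lambda-1)\rho(F\le t)\big),\qquad t-\alpha^N\le\rho(F\le t)\le t.$$

So the unnormalised marginal lies between $(1-(\Lambda-1)\alpha^N)p$ and $p$. Normalising gives the upper bound.

For the lower bound, note that all full conditional probabilities of the value $1$ under an extreme point are $a$ or $b$. Each state of the last $N$ variables has probability at least $\min\{a,1-b\}^N$. So $p'(1)$ is either $a$ or at least $a+(b-a)\min\{a,1-b\}^N$. Take $p(1)$ halfway between these two numbers. ∎

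*Proof of Theorem 7.* The numbers $w_i$ and $b_i-a_i$ agree up to factors that depend only on $c$.

*Necessity.* Suppose that $\sum_iw_i<\infty$. After relabelling, $w_1>0$. Choose $n$ with $\sum_{i>n}w_i\le w_1/8$. For an element $P$ of the extension, write its marginal on the first $N$ variables as $\rho e^{g_N}$. For $N\ge n$, the number $e^{g_n(x)}$ is an average of $e^{g_N(x,\cdot)}$, so $|g_N(x,y)-g_n(x)|\le w_1/8$.

The measures for which all increments of $g_n$ in direction $1$ lie in $(3w_1/8,5w_1/8)$ form a non-empty relatively open set. For these measures, the increments of every $g_N$ in direction $1$ lie in $(w_1/8,7w_1/8)$. Both measures $(1\pm t(x_1-P(x_1=1)))P$ then belong to the extension for small $t>0$. So this open set contains no extreme point.

*Sufficiency.* Suppose that $\sum_iw_i=\infty$. Fix $n$ and $p=\rho e^g\in L:=\bigotimes_{i\le n}[a_i,b_i]$. It suffices to approximate $p$ by marginals of extreme points of finite extensions.

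First assume that $w_i\not\to0$. Along a subsequence of indices beyond $n$, we have $a_i\to a$ and $b_i\to b'>a$. Fix $b\in(a,b')$ and $\varepsilon\in(0,1)$. Consider the following two maps, acting on the probability of $1$:

$$t\mapsto a_i+\sqrt{1-\varepsilon}\,(t-a),\qquad t\mapsto a+\sqrt{1-\varepsilon}\,(t-a_i).$$

For large $i$ in the subsequence, they define channels $[a,b]\to[a_i,b_i]\to[a,1]$ with composition $R_\varepsilon$. The set $L$ is irreducible by Proposition 2(i), so Lemmas 13, 11 and 9 apply.

Now assume that $w_i\to0$. Let $W:=\sum_{i\le n}w_i$ and $\kappa>0$. For a finite set $J$ of indices beyond $n$ with $w_j\le\kappa$, put

$$t(y):=\Big(W-\sum_{j\in J}w_j(1-y_j)\Big)^+.$$

Choose $J$ with $\sum_{j\in J}w_j$ so large that $\rho(t>0)\le\kappa$. This is possible by Chebyshev's inequality, since $1-a_j\ge c$. Define

$$G(x,y):=\min\{g(x)+t(y),\ g(\mathbf 1)\}.$$

Then $\rho e^G$ lies in the cone. Its marginal lies between $p$ and $(1+\kappa e^W)p$.

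Let $\rho e^{G'}$ be a non-zero extreme summand of $\rho e^G$. Since $G(\cdot,\mathbf 1)$ is constant, so is $G'(\cdot,\mathbf 1)$. Rescale the summand so that the two constants agree.

For fixed $x$, $G(x,y)$ is a piecewise linear function of $\sum_jw_jy_j$, with slopes in $\{0,1\}$ and at most two break points. Along an increasing path from $y$ to $\mathbf 1$, at most two increments of $G$ are therefore not tight. Hence $|G'-G|\le2\kappa$ everywhere. The normalised marginal of $\rho e^{G'}$ thus tends to $p$ as $\kappa\to0$. ∎
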